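\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Yb}{\bar{\mathbf{Y}}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\be}{\mathbf{e}}
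\newcommand{\f}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title{An Elementary Proof of the Noise Sensitivity of Two Semidefinite Programs for Direct Data-Driven LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeng, Bako, and Ozay proved that two semidefinite programs for the direct data-driven linear quadratic regulator (LQR) fail on data generated with Gaussian inputs and Gaussian process noise. The certainty equivalent program returns the zero gain almost surely, and the gain of the regularized program, with a fixed weight, tends to zero in probability. We give short proofs of both theorems that use neither the fundamental lemma nor any concentration inequality. The first follows by evaluating one determinant at one trajectory. The second follows from the law of large numbers after conditioning on every other state. For $n$ states and $m$ inputs, the proofs also lower the data length in the first theorem to $2n+m$ and give almost sure convergence in the second.
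\end{abstract}

\section{Introduction}

A linear quadratic regulator can be learned from a trajectory either through an identified model or directly from the data. In the first case it is statistically consistent to treat the estimated model as exact \cite{mania}. For the second, De Persis and Tesi introduced a semidefinite program (SDP) that recovers the optimal gain from sufficiently rich noise-free data \cite{formulas}, and later a regularized version intended for noisy data \cite{low}. Zeng, Bako, and Ozay \cite{zbo}, extending their scalar result \cite{zboacc}, showed that neither program is consistent under Gaussian noise. The first gain is almost surely zero once the trajectory is long enough \cite[Theorem~2]{zbo}, and the second tends to zero in probability \cite[Theorem~3]{zbo}.

The proofs in \cite{zbo}, which are the only ones we know for the multivariable case, regard the noise as a second input and study the Hankel matrix of the enlarged input. The first theorem is deduced from the fundamental lemma of Willems et al.\ \cite{willems}. The second also needs a quantitative fundamental lemma \cite{coulson} and a singular value bound for Gaussian Hankel matrices \cite{oymak}, which in turn rests on estimates for random circulant matrices \cite{kmr}. Together, these show that the least singular value of the stacked data grows with the horizon. Small-ball and covering arguments \cite{simchowitz,ziemann} give bounds of the same type, but they involve an upper bound on the data, which grow exponentially for an explosive system.

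In this paper, we show that none of these tools is needed. Both theorems reduce to a single linear equation in the data. For the first theorem the equation must have a solution, and this can be read off from one trajectory made of zeros and unit vectors. For the second it must have a small solution. To build one, we condition on the inputs and on the states at even times. The states at odd times then become independent Gaussian vectors, and a projection removes their means, however large these are. What remains is an i.i.d.\ sample. Thus stable and unstable systems are treated alike, and the size of the state is never estimated.

Several ingredients come from earlier work. The linear equation and its use as a comparison point are due to \cite{zbo}; our Lemma~\ref{lem:compare} condenses their Lemma~4 and the deterministic part of the proof of their Theorem~3. They also use the almost sure nonvanishing of a polynomial, for a Hankel determinant. Conditioning on alternate observations is a classical way of obtaining exact tests for autoregressions. It goes back to Ogawara \cite{ogawara}; see also Besag's coding method \cite{besag} and, for nonstationary processes, Dufour and Torr\`es \cite{dufour}. Our contribution is the pair of constructions in Lemmas~\ref{lem:rank} and~\ref{lem:small}, which replace the whole persistency of excitation analysis (Lemmas~2, 3, and 5--8 of \cite{zbo}). Other direct formulations, such as that of \cite{dorfler}, are outside our scope; see \cite{he} for a recent statistical comparison of designs.

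Section~\ref{sec:prelim} lists the probabilistic facts we use. Section~\ref{sec:ddd} states the two programs and reduces them to the linear equation. Sections~\ref{sec:ce} and~\ref{sec:rp} contain the two theorems and their proofs. Section~\ref{sec:ex} evaluates the bounds on an example, and Section~\ref{sec:conc} concludes.

\textbf{Notation.} Vectors and matrices are set in boldface. The relation $\M\succeq0$ ($\M\succ0$) means that $\M$ is symmetric and positive semidefinite (definite), and $\sqrt{\M}$ is then its positive semidefinite square root. We write $\|\cdot\|_F$ for the Frobenius norm and $\overset{p}{\to}$ for convergence in probability.

\section{Preliminaries}
\label{sec:prelim}

The two inconsistency results use the following textbook facts.

\begin{itemize}
\item[(F1)] The zero set of a nonzero real polynomial has Lebesgue measure zero.
\item[(F2)] If $\bG$ has i.i.d.\ $\Nc(0,\Sig)$ columns and $\N$ is a fixed matrix with $\N^\top\N=\I$, then $\bG\N$ has i.i.d.\ $\Nc(0,\Sig)$ columns. Indeed, its columns are jointly Gaussian, and columns $i$ and $j$ have cross-covariance $(\N^\top\N)_{ij}\Sig$.
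\item[(F3)] If $\Z\in\Rb^{n\times r}$ has i.i.d.\ $\Nc(0,\Sig)$ columns with $\Sig\succ0$, then $\Z\Z^\top$ is almost surely invertible for $r\ge n$, and $\Z\Z^\top/r\overset{p}{\to}\Sig$ as $r\to\infty$. These follow from (F1) and the weak law of large numbers.
\end{itemize}

\section{Direct Data-Driven (DDD) LQR}
\label{sec:ddd}

Let $n,m\ge1$, and let the data come from one trajectory of
\begin{equation}
\x_{t+1}=\A\x_t+\B\bu_t+\bw_t,\qquad \x_t\in\Rb^n,\ \bu_t\in\Rb^m.
\label{eq:lti}
\end{equation}

\begin{assumption}
\label{as:data}
The vectors $\x_0,\bu_0,\bw_0,\bu_1,\bw_1,\dots$ are independent, with $\bu_t\sim\Nc(0,\sigma_u^2\I_m)$, $\bw_t\sim\Nc(0,\sigma_w^2\I_n)$, and $\sigma_u,\sigma_w>0$.
\end{assumption}

This is the setting of \cite{zbo}, without controllability of $(\A,\B)$ and without moment conditions on $\x_0$. For a horizon $T$, put
\begin{align*}
\X_0&=[\x_0\ \cdots\ \x_{T-1}], & \U_0&=[\bu_0\ \cdots\ \bu_{T-1}],\\
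\X_1&=[\x_1\ \cdots\ \x_{T}], & \W_0&=[\bw_0\ \cdots\ \bw_{T-1}].
\end{align*}
The columns of these matrices are indexed by $t=0,\dots,T-1$.

Fix weights $\Q\succ0$ and $\R\succ0$. The certainty equivalent (CE) program \cite{formulas}, in the variables $\X\in\Rb^{m\times m}$ and $\Y\in\Rb^{T\times n}$, is
\begin{equation}
\begin{aligned}
\text{minimize}\quad&\tr(\Q\X_0\Y)+\tr(\X)\\
\text{subject to}\quad&
\begin{bmatrix}\X_0\Y-\I_n&\X_1\Y\\(\X_1\Y)^\top&\X_0\Y\end{bmatrix}\succeq0,\\
&\begin{bmatrix}\X&\sqrt{\R}\U_0\Y\\(\sqrt{\R}\U_0\Y)^\top&\X_0\Y\end{bmatrix}\succeq0.
\end{aligned}
\label{eq:ce}
\end{equation}
The robustness-promoting (RP) program \cite{low} has a weight $\eta>0$ and a further variable $\bS\in\Rb^{T\times T}$:
\begin{equation}
\begin{aligned}
\text{minimize}\quad&\tr(\Q\X_0\Y)+\tr(\X)+\eta\tr(\bS)\\
\text{subject to}\quad&\text{the constraints of \eqref{eq:ce}},\\
&\begin{bmatrix}\bS&\Y\\\Y^\top&\X_0\Y\end{bmatrix}\succeq0.
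\end{aligned}
\label{eq:rp}
\end{equation}
In either program, the gain associated with a feasible point is
\[
\K=-\U_0\Y(\X_0\Y)^{-1}.
\]
At an optimal point we call it $\K_{ce}$ or $\K_{rp}(T)$, respectively.

As in \cite{zbo}, we compare optimal points with solutions $\Yb\in\Rb^{T\times n}$ of
\begin{equation}
\D_T\Yb=\begin{bmatrix}\I_n\\\zero\\\zero\end{bmatrix},
\qquad
\D_T:=\begin{bmatrix}\X_0\\\U_0\\\X_1\end{bmatrix}.
\label{eq:lin}
\end{equation}
One deterministic inequality covers both programs.

\begin{lemma}
\label{lem:compare}
Suppose that $\Yb$ solves \eqref{eq:lin}. Then \eqref{eq:ce} and \eqref{eq:rp} attain their minima, and every optimal point satisfies
\begin{equation}
\tr\bigl(\Q(\X_0\Y-\I_n)\bigr)+\|\sqrt{\R}\K\|_F^2\le\eta\|\Yb\|_F^2,
\label{eq:compare}
\end{equation}
where $\eta:=0$ for \eqref{eq:ce}. Both terms on the left are nonnegative.
\end{lemma}

\begin{proof}
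At a feasible point, the first constraint gives $\bP:=\X_0\Y\succeq\I_n$. The Schur complement of the second gives
\[
\X\succeq\sqrt{\R}\K\bP\K^\top\sqrt{\R}\succeq\sqrt{\R}\K\K^\top\sqrt{\R}.
\]
Also $\bS\succeq0$ when it is present. So the cost is at least $\tr(\Q)$ plus the left side of \eqref{eq:compare}. On the other hand, $(\X,\Y,\bS)=(\zero,\Yb,\Yb\Yb^\top)$, with $\bS$ omitted for \eqref{eq:ce}, is feasible and has cost $\tr(\Q)+\eta\|\Yb\|_F^2$. This proves \eqref{eq:compare}.

For \eqref{eq:ce}, that point attains the lower bound $\tr(\Q)$. For \eqref{eq:rp}, a bound on the cost bounds the positive semidefinite matrices $\bP,\X,\bS$, and hence $\Y$ by the last constraint. The feasible sublevel sets are therefore compact.
\end{proof}

\section{Certainty Equivalent (CE) DDD LQR}
\label{sec:ce}

\subsection{Inconsistency of CE DDD LQR}

\begin{theorem}
\label{th:ce}
Let Assumption~\ref{as:data} hold and let $T\ge2n+m$. With probability one, \eqref{eq:ce} has an optimal point, and every optimal point gives $\K_{ce}=\zero_{m\times n}$.
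\end{theorem}

This contains \cite[Theorem~2]{zbo}, whose threshold $(m+n)(n+1)+n$ exceeds ours by $n(m+n)$. We also recover \cite[Corollary~1]{zbo}, which identifies the matrix in the stability test of \cite[Lemma~4]{low}.

\begin{corollary}
\label{cor:psi}
For an optimal $\Y$ of \eqref{eq:ce}, let $\bL=\Y(\X_0\Y)^{-1}\Y^\top$ and
\[
\Psi=\W_0\bL\W_0^\top-\X_1\bL\W_0^\top-\W_0\bL\X_1^\top.
\]
Under the hypotheses of Theorem~\ref{th:ce}, $\Psi=\A\A^\top$ almost surely.
\end{corollary}

\subsection{Proofs of Theorem~\ref{th:ce} and Corollary~\ref{cor:psi}}

Noise can steer the state anywhere in one step, so we may test the rank of $\D_T$ on any trajectory we like.

\begin{lemma}
\label{lem:rank}
Under Assumption~\ref{as:data}, almost surely $\D_T$ has full row rank for all $T\ge2n+m$.
\end{lemma}

\begin{proof}
It suffices to treat $T=2n+m$, when $\D_T$ is square. Fix $\x_0$. Then $\det\D_T$ is a polynomial in $(\bu_t,\bw_t)_{t<T}$. Let $\be_i$ and $\f_j$ be the standard basis vectors of $\Rb^n$ and $\Rb^m$. Take
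\begin{align*}
(\x_1,\dots,\x_{2n})&=(\be_1,\zero,\be_2,\zero,\dots,\be_n,\zero),\\
(\bu_{2n},\dots,\bu_{T-1})&=(\f_1,\dots,\f_m),
\end{align*}
with all later states and all earlier inputs zero. This trajectory is produced by $\bw_t=\x_{t+1}-\A\x_t-\B\bu_t$. The columns of $\D_T$ are then $(\be_i,\zero,\zero)$ for $1\le i\le n$, $(\zero,\f_j,\zero)$ for $1\le j\le m$, $(\zero,\zero,\be_i)$ for $2\le i\le n$, and $(\x_0,\zero,\be_1)$. They form a basis, so the polynomial is nonzero. Its variables have a joint density and are independent of $\x_0$, so (F1) gives $\det\D_T\ne0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ce}]
By Lemma~\ref{lem:rank}, \eqref{eq:lin} is almost surely solvable. Apply Lemma~\ref{lem:compare} with $\eta=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:psi}]
With $\eta=0$, \eqref{eq:compare} gives $\X_0\Y=\I_n$ and $\U_0\Y=\zero$. The first constraint of \eqref{eq:ce} then has a zero diagonal block, which forces $\X_1\Y=\zero$. Hence $\W_0\Y=(\X_1-\A\X_0-\B\U_0)\Y=-\A$. Now substitute $\bL=\Y\Y^\top$ into $\Psi$.
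\end{proof}

\section{Robustness-Promoting (RP) DDD LQR}
\label{sec:rp}

\subsection{Inconsistency of RP DDD LQR}

\begin{theorem}
\label{th:rp}
Let Assumption~\ref{as:data} hold and fix $\eta>0$. With probability one, \eqref{eq:rp} has an optimal point for every $T\ge2n+m$, and
\[
\lim_{T\to\infty}\K_{rp}(T)=\zero_{m\times n}
\]
for every choice of optimal points. In particular, $\K_{rp}(T)\overset{p}{\to}\zero_{m\times n}$.
\end{theorem}

The last assertion is \cite[Theorem~3]{zbo}. Whenever we take probabilities or expectations involving $\K_{rp}(T)$, the optimal point is understood to be chosen measurably.

\subsection{Proof of Theorem~\ref{th:rp}}

By Lemma~\ref{lem:compare}, we need a solution of \eqref{eq:lin} with small norm. We construct one from the odd-indexed columns of the data. Put
\[
\bH:=\I_n+\A^\top\A,\qquad k:=\lfloor T/2\rfloor,\qquad r:=k-2n-m.
\]

\begin{lemma}
\label{lem:small}
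Let Assumption~\ref{as:data} hold and let $r\ge n$. There is a random matrix $\Z\in\Rb^{n\times r}$ with i.i.d.\ $\Nc(0,\sigma_w^2\bH^{-1})$ columns such that, almost surely, \eqref{eq:lin} has a solution with
\[
\|\Yb\|_F^2=\tr\bigl((\Z\Z^\top)^{-1}\bigr).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Split the noise.} For $t=1,3,\dots,2k-1$, let
\[
\bg_t:=\bw_{t-1}-\A^\top\bw_t,\qquad \bh_t:=\A\bw_{t-1}+\bw_t.
\]
These vectors are jointly Gaussian, different values of $t$ involve disjoint pairs of noise vectors, and
\[
\Eb[\bg_t\bh_t^\top]=\sigma_w^2(\A^\top-\A^\top)=\zero,\qquad
\Eb[\bg_t\bg_t^\top]=\sigma_w^2\bH.
\]
Hence $\bG:=[\bg_1\ \bg_3\ \cdots\ \bg_{2k-1}]$ has i.i.d.\ $\Nc(0,\sigma_w^2\bH)$ columns and is independent of the $\sigma$-field $\Fc$ generated by $\x_0$, all inputs, and all $\bh_t$.

For these odd $t$, the dynamics \eqref{eq:lti} give
\[
\x_{t+1}=\A^2\x_{t-1}+\A\B\bu_{t-1}+\B\bu_t+\bh_t,
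\]
so $\x_0,\x_2,\dots,\x_{2k}$ are $\Fc$-measurable by induction. Substituting $\bw_s=\x_{s+1}-\A\x_s-\B\bu_s$ into the definition of $\bg_t$ gives
\begin{equation}
\bH\x_t=\bg_t+\mm_t,
\label{eq:odd}
\end{equation}
where $\mm_t:=\A\x_{t-1}+\B\bu_{t-1}+\A^\top(\x_{t+1}-\B\bu_t)$ is $\Fc$-measurable.

\textbf{Step 2: Project.} Let $\X_0^o,\U_0^o,\X_1^o$ consist of the $k$ columns of $\X_0,\U_0,\X_1$ with odd index $t$, and let $\M:=[\mm_1\ \mm_3\ \cdots\ \mm_{2k-1}]$. Note that $\X_1^o=[\x_2\ \x_4\ \cdots\ \x_{2k}]$. The matrices $\M,\U_0^o,\X_1^o$ are $\Fc$-measurable and have $2n+m$ rows in total, so their common kernel has dimension at least $r$. Applying Gram--Schmidt to the columns of the orthogonal projector onto this kernel gives an $\Fc$-measurable $\N\in\Rb^{k\times r}$ with
\[
\N^\top\N=\I_r,\quad \M\N=\zero,\quad \U_0^o\N=\zero,\quad \X_1^o\N=\zero.
\]
By \eqref{eq:odd},
\[
\Z:=\X_0^o\N=\bH^{-1}\bG\N.
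\]
By (F2), conditionally on $\Fc$ the columns of $\Z$ are i.i.d.\ $\Nc(0,\sigma_w^2\bH^{-1})$. This conditional law is nonrandom, so it is also the law of $\Z$. By (F3), $\Z\Z^\top$ is almost surely invertible.

Let the odd-indexed rows of $\Yb$ form the matrix $\N\Z^\top(\Z\Z^\top)^{-1}$, and let its other rows be zero. Then $\X_0\Yb=\I_n$, $\U_0\Yb=\zero$, $\X_1\Yb=\zero$, and $\Yb^\top\Yb=(\Z\Z^\top)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rp}]
Work on the almost sure event of Lemma~\ref{lem:rank}. For $T\ge2n+m$, let $\gamma_T$ be the least value of $\|\Yb\|_F^2$ over the solutions of \eqref{eq:lin}. By Lemma~\ref{lem:compare}, optimal points exist and all of them satisfy
\begin{equation}
\|\sqrt{\R}\K_{rp}(T)\|_F^2\le\eta\gamma_T.
\label{eq:gain}
\end{equation}
By Lemma~\ref{lem:small} and (F3),
\begin{equation}
\gamma_T\le\frac1r\tr\bigl((\Z\Z^\top/r)^{-1}\bigr)\overset{p}{\to}0
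\quad\text{as }T\to\infty,
\label{eq:gamma}
\end{equation}
since the trace converges in probability to $\tr(\bH)/\sigma_w^2$. This proves convergence in probability. Finally, appending a zero row to a solution of \eqref{eq:lin} gives a solution for the horizon $T+1$. Thus $\gamma_T$ is nonincreasing, and so it tends to zero almost surely.
\end{proof}

\begin{remark}[Explicit bounds]
Standard Gaussian formulas, which were not needed above, turn \eqref{eq:gain} and \eqref{eq:gamma} into finite-sample bounds. For $\Z$ as in (F3) and $r\ge n+2$, one has $\Eb[(\Z\Z^\top)^{-1}]=\Sig^{-1}/(r-n-1)$ \cite[Chapter~7]{anderson}. Hence, for $T\ge6n+2m+4$,
\begin{equation}
\Eb\|\sqrt{\R}\K_{rp}(T)\|_F^2\le
\frac{\eta\,(n+\|\A\|_F^2)}{\sigma_w^2\,(\lfloor T/2\rfloor-3n-m-1)}.
\label{eq:mean}
\end{equation}
The proof in \cite{zbo} passes through a high-probability bound of order $1/T$ on the squared gain, and such a bound follows here too. For $r\ge n$ and $s>0$, the least singular value of an $n\times r$ standard Gaussian matrix is at least $\sqrt r-\sqrt n-s$ with probability at least $1-e^{-s^2/2}$ \cite[Theorem~II.13]{ds}. Apply this to $\sigma_w^{-1}\sqrt{\bH}\Z$ with $s=\sqrt r/4$. For $r\ge16n$, we obtain
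\[
\|\sqrt{\R}\K_{rp}(T)\|_F^2\le\frac{4\eta\,(n+\|\A\|_F^2)}{\sigma_w^2\,r}
\]
with probability at least $1-e^{-r/32}$.
\end{remark}

\begin{remark}[Other inputs]
The proof of Lemma~\ref{lem:small} uses that the noise is Gaussian, but it does not use the distribution of the input. It requires only that $(\x_0,\bu_0,\bu_1,\dots)$ be independent of the noise sequence. Theorem~\ref{th:rp} and the bounds above therefore hold for every such input, including deterministic ones. The only change is that optimal points are guaranteed for $T\ge6n+2m$, by Lemma~\ref{lem:small} in place of Lemma~\ref{lem:rank}.
\end{remark}

\section{Numerical Example}
\label{sec:ex}

We evaluate the bounds for the open-loop unstable system simulated in \cite[Section~VI]{zbo}, where $n=2$, $m=1$, $\R=1$, and
\[
\A=\begin{bmatrix}0.8878&0.2232\\0.3491&0.3726\end{bmatrix}.
\]
Theorem~\ref{th:ce} gives $\K_{ce}=\zero$ almost surely from $T=5$ onward, compared with $T=11$ in \cite[Theorem~2]{zbo}. Since $\|\A\|_F^2<1.1$, the bound \eqref{eq:mean} with $\eta=\sigma_w=1$ gives
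\[
\Eb\|\K_{rp}(T)\|_F^2\le\frac{3.1}{\lfloor T/2\rfloor-8}\qquad(T\ge18),
\]
whatever the values of $\B$, $\Q$, and $\sigma_u$.

\section{Conclusion and Future Work}
\label{sec:conc}

We have proved both inconsistency theorems of \cite{zbo} from a comparison inequality, one explicit trajectory, and an orthogonal splitting of the Gaussian noise. By \eqref{eq:mean}, the RP gain also tends to zero in probability for any deterministic weights $\eta=o(T)$. Our bounds do not determine its limit when $\eta$ is proportional to $T$, the regime explored numerically in \cite{zbo}. It would also be useful to have an equally short proof for non-Gaussian noise, where $\bg_t$ and $\bh_t$ remain uncorrelated but need not be independent.

\end{document}
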